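# A Criterion for Local Identifiability of Continuous Mixtures with D-Finite Generating Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Many common kernels have a density or generating function that, after a change of argument, satisfies a linear differential equation with polynomial coefficients. For every such kernel depending analytically on one free parameter, we prove a dichotomy. Either the kernel distributions span a finite-dimensional space, or each point of a dense open set of parameter values has a neighborhood on which all mixing distributions are identifiable. For several free parameters, and equations that are first-order or irreducible Fuchsian, we give a necessary and sufficient condition in terms of monodromy. In both settings, a differential equation in the parameters is the only obstruction to local identifiability. Examples show that the hypotheses cannot simply be dropped.

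## 1 Introduction

Continuous mixtures describe populations whose members follow one parametric law with differing parameter values, such as event counts with uncertain rates or loss magnitudes with uncertain scales. The mixing distribution often is the object of interest, and it can be interpreted only if the mixture determines it. This is the problem of *identifiability*.

Since Feller (1943) and Teicher (1961), positive results have relied mainly on special algebraic forms of the kernel. Powers and Xu (2025) noted the shortage of broadly applicable results, and proposed carrying known ones to new kernels by changing the argument of the moment-generating function (MGF). Their criterion requires a kernel for which the answer already is known. It suggests, however, that the answer might be read from the generating function itself.

The present article shows that this is possible locally for generating functions satisfying linear differential equations with polynomial coefficients. This class contains the Pearson system, the classical count distributions, and many Bessel and hypergeometric families. We review earlier work in Section 2. In Section 3, we solve the local problem for one free parameter and equations of any order (Theorem 1), and then treat several parameters (Theorem 2). Section 4 gives examples, and the Appendix proves three lemmas.

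## 2 Identifiable Continuous Mixtures

Let $P_\theta$ be a kernel distribution on $\mathbb R$, with $\theta$ in a connected open set $\Theta\subseteq\mathbb R^k$. Measures on $\Theta$ will be finite and compactly supported, and may be signed or complex. A measure $\mu$ is *null* if $\int P_\theta\,d\mu(\theta)=0$.

The kernel is *identifiable on* an open set if that set carries no nonzero null measure. Equivalently, distinct mixing distributions supported there yield distinct mixtures. We call the kernel:

- *locally identifiable* if it is identifiable on a neighborhood of each point of a dense open subset of $\Theta$; and
- *nowhere identifiable* if it is identifiable on no nonempty open set.

Its *rank* is the dimension of the linear span of the $P_\theta$.

A measure $\mu$ *annihilates* a function $g(s,\theta)$ if $\int g(s,\theta)\,d\mu(\theta)=0$ for all $s$. Let $F(s,\theta)$ be holomorphic for $s$ in a disc with real center and $\theta$ in a connected complex neighborhood of $\Theta$, and real at real arguments. We call $F$ a *generating function* of the kernel if the measures annihilating it are exactly the null measures. Subject to holomorphy, examples include probability-generating functions, densities jointly analytic on a fixed interval, and MGFs $\mathrm M_\theta(\xi(s))$ with $\xi$ continuous and nonconstant. Our questions are local, so $\Theta$ may be replaced by relatively compact subdomains when choosing $F$.

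### 2.1 Structured Families

Teicher (1961) established identifiability for additively closed families, and for location and scale families under a nonvanishing condition on a Fourier transform. Barndorff-Nielsen (1965) treated exponential families. Sapatinas (1995) and Stoyanov and Lin (2011) treated power-series families.

The accessibility relation of Powers and Xu (2025) says that two kernels have the same MGF after changes of argument and parameter. Our criteria depend only on a generating function, so they apply simultaneously to kernels related in this way by an analytic reparameterization.

### 2.2 Differential Equations in the Parameters

Following Le et al. (2026), we say that the kernel satisfies a *parameter PDE* if, for some $N$, the functions $\partial_\theta^\alpha F(\cdot,\theta)$, $|\alpha|\le N$, are linearly dependent for every $\theta$. This condition is expressed by the vanishing of analytic minors, so it holds on $\Theta$ once it holds on an open subset. The same is true of finite rank, which implies a parameter PDE.

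Le et al. showed that such an equation destroys identifiability. Indeed, every open set contains a ball on which $\mathcal PF=0$ for a nonzero differential operator $\mathcal P$ in $\theta$ with analytic coefficients. Then $(\mathcal P^*\chi)\,d\theta$ is null for every test function $\chi$ on the ball. Thus the kernel is nowhere identifiable, even among smooth mixing densities. Their positive results concern three particular classes of kernels. Our theorems provide a local converse to their obstruction.

### 2.3 Global Obstructions

A global converse is false. Le et al. (2026) showed that the two-parameter Gamma and Negative Binomial kernels are unidentifiable on sets large enough to contain a unit shift of the shape parameter. Nguyen and Nguyen (2026) showed that identifiability of Normal mixtures along a curve of means and variances depends on the curve's global shape, and can fail for analytic curves.

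## 3 D-Finite Generating Functions

### 3.1 Definition

**Definition 1:** A generating function $F$ is *D-finite* if $LF=0$ for an operator
$$L=\sum_{j=0}^r p_j(s,\theta)\,\partial_s^j,\qquad p_r\not\equiv0,$$
where the $p_j$ are polynomials in $s$ with coefficients holomorphic in $\theta$.

No equation in $\theta$ is assumed, so shape parameters may be free.

A *box* $U$ is a polydisc in $\mathbb C^k$ with real center, and measures in $U$ are supported on its real points. A point is *generic* if it avoids a suitable countable union of proper analytic subsets. To *shrink* $U$ is to pass to a smaller box with generic center.

After shrinking, the distinct roots $\sigma_j(\theta)$ of $p_r$ are holomorphic and remain inside disjoint closed discs $\Delta_j$. These roots and $\infty$ are the *singular points*. Fix a real point $s_0$ in the domain of $F$, outside the discs. The solutions of $Lg=0$ near $s_0$ that are holomorphic in $\theta\in U$ form a free module $\mathrm{Sol}$ of rank $r$ over the ring $\mathcal O(U)$ of holomorphic functions. Continuation around loops acts on $\mathrm{Sol}$ by the *monodromy operators*. A measure annihilating $g$ annihilates all its branches, by the identity theorem.

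### 3.2 Three Lemmas

We use the Hukuhara–Turrittin theorem with parameters. Place a singular point at $s=\infty$, using the variable $1/(s-\sigma_j)$ if necessary. After shrinking $U$, the following statements hold.

- The companion system of $L$ has a formal fundamental matrix $\hat Hs^\Lambda e^Q$. Here $\hat H$ is an invertible Laurent series in $s^{-1/\nu}$ for some positive integer $\nu$. The matrix $\Lambda$ is independent of $s$ and commutes with $Q$. The matrix $Q$ is diagonal, with entries polynomial in $s^{1/\nu}$ and without constant term. All coefficients are holomorphic on $U$ (Schäfke, 2001, Theorem 4.2).
- Every direction lies in an open sector carrying a true fundamental matrix $Hs^\Lambda e^Q$, with $H$ holomorphic and asymptotic to $\hat H$, uniformly for $\theta$ near the center of $U$ (see Sibuya, 1962).

We call the distinct diagonal entries $q$ of $Q$ the *phases*. We may assume that their differences have constant degrees on $U$. A direction is *regular* if the leading term of every difference has nonzero real part there, at the center of $U$. In a regular direction the functions $e^q$ are ordered by growth. The *leading phase* of a nonzero solution is the largest phase occurring in it.

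The following lemmas are proved in the Appendix. The first is a uniqueness theorem in the spirit of Titchmarsh (1926).

**Lemma 1:** Let $u(z,\theta)$ be holomorphic for $\theta$ in a complex neighborhood of a compact interval $I$ and large $z$ in a sector about the positive axis. Suppose that, uniformly as $z\to\infty$,
$$u(z,\theta)=e^{z\varphi(\theta)+\psi(z,\theta)}\sum_{j=1}^{J}z^{\beta_j(\theta)}(\log z)^{l_j}\bigl(b_j(\theta)+o(1)\bigr).\tag{1}$$
Here $J\ge1$, the $l_j$ are nonnegative integers, $\varphi,\psi,\beta_j,b_j$ are holomorphic, and $\psi=O(|z|^{1-c})$ for some $c\in(0,\tfrac12]$. Suppose also that, at each point of $I$, $\operatorname{Re}\varphi'\ne0$, all $b_j\neq0$, and the $\beta_j$ are distinct. Then no nonzero measure on $I$ annihilates $u$.

**Lemma 2:** Write $\theta=(a,t)$ with $t$ scalar, and let $g\in\mathrm{Sol}$. Suppose that either:

(i) in some regular direction at a singular point independent of $t$, the leading phase of $g$ depends on $t$; or

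(ii) some $\sigma_j$ depends on $t$, and some branch of $g$ does not extend holomorphically to $\Delta_j$.

Then there is a smaller box in which no nonzero measure carried by a segment parallel to the $t$-axis annihilates $g$.

**Lemma 3:** Consider a singular point independent of $\theta$. There is $\omega_0>0$ such that, for all but countably many directions $d$, and after reducing the radii of $U$, there are complementary $\mathcal O(U)$-linear projections $\Pi_q^d$ of $\mathrm{Sol}$ with the following properties.

(i) In the sector $|\arg s-d|\le\omega_0$, we have $e^{-q}\Pi_q^dg=O(|s|^N)$, with $N$ independent of $g$ and $\theta$. If $\Pi_q^dg\neq0$, its leading phase is $q$ in every regular direction of this sector.

(ii) If the leading phase $q$ of $g$ in direction $d$ is independent of $\theta$, then every measure in $U$ annihilating $g$ also annihilates $\Pi_q^dg$.

### 3.3 Main Result

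**Theorem 1:** Suppose that $k=1$ and the kernel has a D-finite generating function. Then the kernel is locally identifiable if its rank is infinite, and nowhere identifiable if its rank is finite.

The proof supplements monodromy with sectorial projections. This idea comes from Ramis's density theorem in differential Galois theory (see van der Put and Singer, 2003, and Dreyfus, 2014).

**Proof:** The finite-rank case follows from Subsection 2.2. Now suppose that the kernel is not locally identifiable. Then there is an interval each of whose open subintervals carries a nonzero null measure. We will show that the rank is finite.

Work in a box $U$ over this interval. Call $\infty$ and the constant $\sigma_j$ the *fixed* singular points. At each of them, choose finitely many directions $d$ from Lemma 3 whose open sectors cover a punctured neighborhood. Take $U$ small enough for all these choices.

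Let $\mathcal V$ be the complex vector space of those $g\in\mathrm{Sol}$ annihilated by every null measure in $U$. It contains $F$ and is invariant under monodromy. No member of $\mathcal V$ can satisfy the conclusion of Lemma 2.

*Step 1: The singularities and phases occurring in $\mathcal V$ are constant.* By Lemma 2(ii), every branch of every $g\in\mathcal V$ extends across the discs of the nonconstant $\sigma_j$. By Lemma 2(i), the leading phase $q$ of a nonzero $g\in\mathcal V$ in a chosen direction $d$ is independent of $\theta$. Lemma 3(ii) gives $\Pi^d_qg\in\mathcal V$.

Subtract this component and repeat. We find that all the projections preserve $\mathcal V$, and that $\Pi_q^d\mathcal V=0$ whenever $q$ depends on $\theta$.

*Step 2: $F$ lies in a finite-dimensional invariant space.* Let $\mathcal A$ be the complex algebra generated by the monodromy operators and the chosen projections. It is finitely generated, and $S=\mathcal AF\subseteq\mathcal V$. Let $W$ be the span of $S$ over the meromorphic functions on $U$.

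Suppose that some $T\in\mathcal A$ has a nonconstant eigenvalue $\chi$ on $W$. On a smaller box, the distinct eigenvalues of $T$ are holomorphic and remain in disjoint closed discs. Let $E$ be the spectral projection for $\chi$, and choose $g\in S$ with $Eg\ne0$.

By Runge's theorem, the function equal to $e^{zw}$ near the disc containing $\chi$, and to zero near the other discs, is a uniform limit of polynomials in $w$. Every null measure in the smaller box therefore annihilates
$$e^{zT}Eg=e^{z\chi(\theta)}\sum_{l<r}\frac{z^l}{l!}(T-\chi)^lEg .$$
For a suitable fixed $s$, this is $e^{z\chi(\theta)}$ times a nonzero polynomial in $z$. After rotating $z$ and shrinking again, Lemma 1 applies. This contradicts the existence of nonzero null measures on all subintervals.

Thus every $T\in\mathcal A$ has a characteristic polynomial on $W$ with constant coefficients. A finitely generated complex algebra whose elements are algebraic of bounded degree is finite-dimensional, by the theorem of Kaplansky and Levitzki (Herstein, 1968, Section 6.4). Applying this to the image of $\mathcal A$ in $\operatorname{End}W$ gives $\dim_{\mathbb C}S<\infty$.

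*Step 3: The rank is finite.* Arrange a basis of $S$ in a row $y(s,\theta)$ of length $n$. By linear independence, the rows $\partial_s^iy(s_0,\theta)$, for $i\ge0$ and $\theta\in U$, span $\mathbb C^n$. Hence there is an $n\times n$ matrix $Z(s)$, invertible at $s_0$, whose rows have the form $\partial_s^{i_j}y(s,\theta_j)$.

Continuation around a loop multiplies $y$ and $Z$ on the right by the same constant matrix. Consequently,
$$C(s,\theta)=y(s,\theta)Z(s)^{-1}$$
is single-valued in $s$. By Step 1, it is meromorphic away from the fixed singular points. By Cramer's rule, its entries are quotients $D_j/\det Z$, where $D_j$ is the determinant obtained by replacing row $j$ of $Z$ with $y$.

Place a fixed singular point at $\infty$. In each chosen sector, use a basis of $S$ adapted to the projections. Lemma 3(i) and Cauchy's estimates show that all these determinants are $e^{\bar q}O(|s|^{N'})$ in closed subsectors, where
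$$\bar q=\sum_q(\dim\Pi^d_qS)\,q .$$
Both $\bar q$ and $N'$ are independent of $\theta$. On an overlap of two sectors, the phases occurring in $S$ and their multiplicities are determined by the growth of the members of $S$. Thus $\bar q$ is the same in both sectors, and so is single-valued.

All the determinants acquire the same factor $e^{2\pi ib}$ on going around the point. After division by $s^be^{\bar q}$, they therefore are meromorphic there, with poles of bounded order.

It follows that $C(\cdot,\theta)$ is rational, with poles in a fixed finite set and of bounded orders, including at infinity. Such rows form a finite-dimensional space. Since $y=CZ$ and $F\in S$, the functions $F(\cdot,\theta)$, $\theta\in U$, span a finite-dimensional space. $\blacksquare$

### 3.4 Several Free Parameters

Define the *monodromy rank* $m$ to be the largest number of functionally independent traces of monodromy operators. In a sufficiently small box with generic center, the common level sets of the traces have dimension $k-m$. We call them *leaves*.

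If $r=1$, then
$$F(s,\theta)=c(\theta)\,e^{h(s,\theta)}\prod_j\bigl(s-\sigma_j(\theta)\bigr)^{\rho_j(\theta)},\tag{2}$$
with $h$ rational in $s$. In this case, $m$ is simply the generic rank of the Jacobian of $(\rho_j)_j$. Recall that $L$ is *Fuchsian* if all its singular points are regular singular points.

**Theorem 2:** Suppose that $F$ is D-finite, and that either $r=1$ or $L$ is Fuchsian with irreducible monodromy for generic $\theta$. The following are equivalent:

(i) the kernel is locally identifiable;

(ii) the kernel satisfies no parameter PDE; and

(iii) either $m=k$, or $m=k-1$ and the kernel has infinite rank on some leaf.

If these conditions fail, the kernel is nowhere identifiable. Condition (iii) may be tested in any sufficiently small box with generic center.

**Proof:** Work in such a box. We show that (iii) gives identifiability on a smaller box, whereas its failure gives a parameter PDE. By Subsection 2.2, this proves the theorem.

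The branches of $F$ span the solutions, and $F$ is real. For real $\theta$, reflection of a loop in the real axis therefore conjugates its trace. Hence we can choose real analytic coordinates $\theta=(a,t)\in\mathbb R^m\times\mathbb R^{k-m}$ in which each $a_i$ is a linear combination of traces and all traces depend only on $a$.

*Step 1: Reduction to leaves.* We use a device of Razmyslov (1974). Let $\mathcal J$ be the complex span of the values of the Capelli polynomial
$$\mathrm{Cap}(x;y)=\sum_\pi\operatorname{sgn}(\pi)\,y_0x_{\pi(1)}y_1\cdots x_{\pi(r^2)}y_{r^2}$$
on the complex algebra generated by the monodromy operators. This polynomial is alternating in $r^2$ matrices of size $r$, and left multiplication by $T$ has trace $r\operatorname{tr}T$. Therefore
$$\sum_i\mathrm{Cap}(x_1,\ldots,Tx_i,\ldots,x_{r^2};y)=r\,(\operatorname{tr}T)\,\mathrm{Cap}(x;y).$$
Thus $\mathcal J$ is closed under multiplication by polynomials in $a$.

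At the center of the box, Burnside's theorem shows that the monodromy operators span the full matrix algebra. The values of $\mathrm{Cap}$ on that algebra span a nonzero ideal, and hence the whole algebra. So some $T_0\in\mathcal J$ is invertible near the center. Restrict to that neighborhood and put $g=T_0F$.

Every null measure $\mu$ annihilates $p(a)g$ for all polynomials $p$. Disintegrate $\mu$ with respect to $a$. By the Weierstrass theorem, applied for countably many values of $s$, almost every conditional measure annihilates $g$.

*Step 2: Identifiable cases.* If $m=k$, the leaves are points. Since $g(\cdot,\theta)\ne0$, we obtain $\mu=0$.

Let $m=k-1$, and call a singular point *removable* if all solutions are holomorphic there. Suppose that a nonremovable $\sigma_j$ depends on $t$. By irreducibility, the branches of $g$ span the solutions, so Lemma 2(ii) applies. If instead $r=1$ and the phase at a singular point independent of $t$ depends on $t$, then Lemma 2(i) applies.

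In either case, all null measures in a smaller box vanish. In particular, the rank is infinite on the leaves meeting that box.

*Step 3: Remaining cases.* Irreducible representations with equal traces are conjugate by a matrix unique up to a scalar. This matrix can therefore be chosen holomorphically. Thus there is a fundamental matrix $Y(s,a,t)$ whose monodromy is independent of $t$.

In the Fuchsian case, $Y$ and $Y^{-1}$ have polynomial growth at the singular points, locally uniformly in $\theta$. By Cauchy's estimates, so do the $t$-derivatives of $Y$. If $r=1$, we take $Y=F$ and use (2).

Suppose that $m=k-1$ and neither case of Step 2 occurs. Then $Y(s,a,t)Y(s,a,t_0)^{-1}$ is rational in $s$, with poles of bounded order confined to $\infty$ and the points $\sigma_j(a,t_0)$. The ranks on the leaves are therefore bounded by some $N$. Hence $F,\partial_tF,\ldots,\partial_t^NF$ are linearly dependent, which gives a parameter PDE.

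Finally, suppose that $m\le k-2$. As in Schlesinger's classical argument, the matrices $B_i=(\partial_{t_i}Y)Y^{-1}$, $i=1,2$, are single-valued with polynomial growth, and hence rational in $s$. Let $p$ be a common denominator, and let $\ell$ bound the degrees of $p$ and $pB_i$.

By induction, each $p^N\partial_{t_1}^i\partial_{t_2}^jF$ with $i+j\le N$ is a combination of the entries of $Y$, with coefficients polynomial in $s$ of degree at most $\ell N$. Over the meromorphic functions of $\theta$, these $(N+1)(N+2)/2$ functions span a space of dimension at most $r^2(\ell N+1)$. For large $N$ they are dependent, which gives a parameter PDE. $\blacksquare$

The last count is that of Lipshitz (1988). Le et al. (2026) use a similar count for polynomial score functions.

### 3.5 Special Cases

The first corollary connects finite mixtures with continuous ones.

**Corollary 1:** If a one-parameter kernel has a D-finite generating function and identifiable finite mixtures, then it is locally identifiable.

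**Proof:** Identifiability of finite mixtures is equivalent to linear independence of the $P_\theta$ (Yakowitz and Spragins, 1968). The rank is therefore infinite, and Theorem 1 applies. $\blacksquare$

**Corollary 2:** Suppose that $F$ is D-finite. Suppose also that its $\theta$-derivatives of all orders span a finite-dimensional space over the rational functions of $s$ with coefficients meromorphic in $\theta$. Then the kernel is locally identifiable if and only if $k=1$ and its rank is infinite. Otherwise, it is nowhere identifiable.

**Proof:** For $k=1$, use Theorem 1. For $k\ge2$, repeat the last count in the proof of Theorem 2, with a basis of the given space in place of $Y$. $\blacksquare$

## 4 Examples

### 4.1 Uniform and Differentiated Error Function Kernels

The function $(e^{bs}-e^{as})/((b-a)s)$ generates both the Uniform$(a,b)$ kernel and the Differentiated Error Function$(a,b)$ kernel of Powers and Xu (2025). Corollary 2 recovers their unidentifiability when both parameters are free. Along any nonconstant analytic curve of parameter values, infinitely many distinct exponentials occur, so the rank is infinite. Both kernels are therefore locally identifiable along every such curve.

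### 4.2 Rice Kernel

For $b,v>0$, the Rice density is proportional to $s\,e^{-s^2/(2v)}I_0(bs/v)$ on $s>0$, and satisfies a second-order equation. Its behavior as $s\to\infty$ shows that distinct members are linearly independent. By Theorem 1, the kernel is locally identifiable along every nonconstant analytic curve $(b(\theta),v(\theta))$.

### 4.3 First-Order Kernels

For $r=1$, Theorem 2 can be applied by inspecting (2). When $m=k-1$, its proof shows that one need only check whether a nonremovable singular point or a phase moves while the $\rho_j$ are held fixed. Factors independent of $s$ are omitted below.

| Kernel | Generating function | $k$ | $m$ | Identifiable |
|---|---|---|---|---|
| Negative Binomial | $(1-ps)^{-\alpha}$ | 2 | 1 | locally |
| Centered Student $t$ | $(\alpha b^2+s^2)^{-(\alpha+1)/2}$ | 2 | 1 | locally |
| Noncentral $\chi^2$ | $(1-2s)^{-\alpha}e^{\lambda s/(1-2s)}$ | 2 | 1 | locally |
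| Pearson IV, unit scale | $(1+(s-b)^2)^{-\alpha}e^{-\beta\arctan(s-b)}$ | 3 | 2 | locally |
| Variance Gamma | $((1-bs)(1+cs))^{-\alpha}$ | 3 | 1 | nowhere |
| Pólya–Aeppli | $e^{\lambda(s-1)/(1-ps)}$ | 2 | 0 | nowhere |

### 4.4 Gauss Hypergeometric Kernel

For $\alpha,\beta,\gamma>0$ and $0<p<1$, consider the count distribution with probability-generating function
$$F(s)=\frac{{}_2F_1(\alpha,\beta;\gamma;ps)}{{}_2F_1(\alpha,\beta;\gamma;p)}.$$
Its equation is Fuchsian and generically irreducible. The monodromy has eigenvalues $1,e^{-2\pi i\gamma}$ at $0$ and $e^{2\pi i\alpha},e^{2\pi i\beta}$ at $\infty$, and its traces do not depend on $p$. Thus $m=3$, while the nonremovable singular point $1/p$ moves along the leaves. By Theorem 2, the distribution of a single count locally determines the joint distribution of all four parameters.

### 4.5 Two Counterexamples

First, D-finiteness cannot be replaced by analyticity in Theorem 1. Let $P_\theta(\{n^2\})$ be proportional to $\theta^{n^2}$, for $n\ge0$ and $0<\theta<1$. These distributions are linearly independent. However, the span of the powers $\theta^{n^2}$ is not dense in the continuous functions on any compact subinterval (Clarkson and Erdős, 1943). By the Hahn–Banach theorem, the kernel is nowhere identifiable.

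Second, the equivalence of (i) and (ii) in Theorem 2 fails for general equations. For $a,t>0$, consider the D-finite density
$$c(a,t)\,e^{-ts}B_a(s),\qquad B_a(s)=\sum_{n\ge0}\frac{s^n}{n!\,\Gamma(n+a)},\qquad s>0.$$
Since $B_a(s)=s^{(1-a)/2}I_{a-1}(2\sqrt s)$, we have $\partial_a^jB_a/B_a\sim(-\tfrac12\log s)^j$ as $s\to\infty$. The derivatives $\partial_a^jB_a$ are thus independent over the polynomials, and there is no parameter PDE.

Now choose a nonzero test function $\chi(t)$, supported in any prescribed interval, with $|\chi^{(n)}|\le C^{n+1}n!^{3/2}$. The series $\chi_a=B_a(\partial_t)\chi$ converges uniformly, and its Laplace transform is $B_a$ times that of $\chi$. For $a\ne a'$, the measure
$$c^{-1}\bigl(\delta_a\otimes\chi_{a'}\,dt-\delta_{a'}\otimes\chi_a\,dt\bigr)$$
is therefore nonzero and null. Hence this kernel also is nowhere identifiable.

## 5 Conclusion

For one free parameter, local identifiability of a kernel with a D-finite generating function is equivalent to infinite rank. For first-order and irreducible Fuchsian equations, mixtures locally identify the parameters recorded by the monodromy and at most one more. Neither criterion requires a previously solved kernel.

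Two questions remain open. Our proofs do not determine the largest sets on which a given kernel is identifiable. Also, Subsection 4.5 shows that a criterion for arbitrary equations with several free parameters must take account of differential operators of infinite order.

## Appendix

### Proof of Lemma 1

Suppose that $\mu\ne0$ annihilates $u$. We may reflect and translate $\theta$, rescale $\mu$, and multiply $u$ by a function of $z$. Thus we assume
$$\operatorname{Re}\varphi'>0\text{ on }I,\quad\max\operatorname{supp}\mu=0,\quad\|\mu\|\le1,\quad\varphi(0)=0,\quad\max_j\operatorname{Re}\beta_j(0)=0.$$
Let $A(z,\theta)$ denote the sum in (1). Put $w_0=\varphi'(0)$ and $\rho=\operatorname{Re}w_0/3$.

Choose $\delta>0$ so small that, whenever $|\zeta-1|\le\delta$, we have $\operatorname{Re}(\zeta\varphi')>0$ on $I$, and
$$|\zeta\varphi'(\theta)-w_0|\le\rho/10,\qquad\operatorname{Re}\beta_j(\theta)\le c/4\qquad\text{for complex }|\theta|\le2\delta .$$
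Let $\mu_0$ be the restriction of $\mu$ to $[-\delta/6,0]$. The rest of $\mu$ makes an exponentially small contribution. Hence, for some $c'>0$,
$$\int u(R\zeta,\theta)\,d\mu_0(\theta)=O(e^{-c'R})\qquad(R\to\infty).\tag{A1}$$

*Step 1: Choosing scales.* The function $M(w)=\int e^{w\theta}d\mu_0$ is nonzero and bounded by 1 in the right half-plane. Its canonical factorization can be written as
$$-\log|M(w)|=\sigma\operatorname{Re}w+\int_{\operatorname{Re}y\ge0}K(w,y)\,d\mathfrak m(y),$$
where $\sigma\ge0$, $\mathfrak m\ge0$, $\int(1+|y|^2)^{-1}d\mathfrak m<\infty$, and
$$K(w,y)=\frac1{2\operatorname{Re}y}\log\left(1+\frac{4\operatorname{Re}w\operatorname{Re}y}{|w-y|^2}\right),$$
extended by continuity to $\operatorname{Re}y=0$. Since $0\in\operatorname{supp}\mu_0$, the Paley–Wiener theorem gives $\sigma=0$.

Consider the disc $|w-Rw_0|<2\rho R$. If $|y|>4|w_0|R$, then $K=2\operatorname{Re}w/|y|^2+O(R^2/|y|^3)$ on this disc. For all other $y$, scaling shows that the mean of $K$ over the disc is $O(1/R)$. Define
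$$\theta_R=-2\int_{|y|>4|w_0|R}\frac{d\mathfrak m}{|y|^2},\qquad\eta=\eta_R=R^{-c}+\int\min\left(\frac1{R^2},\frac R{|y|^3}\right)d\mathfrak m .$$
Then $\theta_R\to0$. Put $x=\theta-\theta_R$ and $N(w)=\int e^{wx}d\mu_0$. The mean of $\bigl|\log|N|\bigr|$ over the disc is $O(\eta R)$.

By averaging and subharmonicity, there is $w_R$ with $|w_R-Rw_0|\le\rho R/20$ such that
$$|N(w_R)|\ge e^{-C\eta R},\qquad|N(w)|\le e^{C\eta R}\quad\text{for }|w-w_R|\le\rho R.\tag{A2}$$
Moreover, $\sum_j\eta_{2^j}<\infty$, so $\liminf_j(j\log j)\eta_{2^j}=0$. From now on, let $R\to\infty$ along a sequence for which
$$\eta\log(1/\eta)=o(1/\log R).\tag{A3}$$

*Step 2: An upper bound.* Let $G$ be holomorphic for $|x|\le\delta$, with $|G|\le e^{\rho R|x|/2}$. We claim that
$$\left|\int Ge^{w_Rx}d\mu_0\right|\le e^{C\eta R}.\tag{A4}$$
Expand $G$ in powers of $x$. The constant term is controlled by (A2).

For $1\le n\le\rho R\delta/2$, Cauchy's estimate bounds the $n$th coefficient by $(e\rho R/(2n))^n$. By (A2), the corresponding moment $N^{(n)}(w_R)$ has modulus at most $n!(\rho R)^{-n}e^{C\eta R}$. These terms sum to $O(e^{C\eta R})$.

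For larger $n$, the coefficient is bounded by $(e/\delta)^n$ and the moment by $(\delta/6)^ne^{o(R)}$. These terms sum to $o(1)$, which proves (A4).

*Step 3: A subharmonic function.* For $z=R\zeta$, put $X=z(\varphi(\theta)-\varphi(\theta_R))-w_Rx$. Our choices give $|X|\le\rho R|x|/6$ on $|\theta|\le2\delta$. On the Hardy space $H^2$ of this disc, define the functional
$$\Phi_{z,\lambda}(G)=\int G\,e^{w_Rx+\lambda(X+\psi)}\,d\mu_0 .$$
It is holomorphic in $(z,\lambda)$. It is never zero, because $H^2$ contains the polynomials.

By (A4), $\log\|\Phi_{z,\lambda}\|\le C\eta R$ for $|\lambda|\le3$. By (A2), $\log\|\Phi_{R,0}\|\ge-C\eta R$. Apply the three-circles theorem about $\lambda=1$, with radii $\eta$, 1, and 2. It gives a point with $|\lambda-1|=\eta$ at which
$$\log\|\Phi_{R,\lambda}\|\ge-C\eta R\log(1/\eta).$$
Moving this point to 1 changes the left-hand side by $O(\eta R)$.

Write $\Phi=\Phi_{z,1}$ and $v(z)=\log\|\Phi\|^2$. By (A3), the smooth subharmonic functions
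$$V_R(\zeta)=\frac{\log R}{R}\,v(R\zeta),\qquad|\zeta-1|<\delta,$$
satisfy $\sup V_R\le o(1)$ and $V_R(1)\ge-o(1)$. Hence they tend to zero in $L^1$. Their nonnegative Laplacians then tend to zero in $L^1_{\rm loc}$, and by the Riesz decomposition so do their gradients.

Passing to a subsequence, for almost every $\zeta$ we have, at $z=R\zeta$,
$$v=o(R),\qquad\tau:=\partial_zv=o(1/\log R),\qquad\partial_z\partial_{\bar z}v=o(1/R).\tag{A5}$$

*Step 4: The contradiction.* Fix such a $\zeta$. Differentiation of the Hilbert norm gives
$$\|\partial_z\Phi-\tau\Phi\|^2=(\partial_z\partial_{\bar z}v)\,\|\Phi\|^2.$$
Also, $\partial_z\Phi=(\varphi-\varphi(\theta_R)+\partial_z\psi)\Phi$, where $(b\Phi)(G)$ means $\Phi(bG)$, and $\partial_z\psi=O(R^{-c})$.

Let $\theta^*=\theta_R+o(1/\log R)$ solve $\varphi(\theta^*)=\varphi(\theta_R)+\tau$. The quotient $(\varphi(\theta)-\varphi(\theta^*))/(\theta-\theta^*)$ is bounded away from zero on the disc. Therefore $\|(\theta-\theta^*)\Phi\|=O(R^{-c})\|\Phi\|$.

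The map $G\mapsto(G-G(\theta^*))/(\theta-\theta^*)$ is uniformly bounded on $H^2$. Thus
$$\Phi(G)=G(\theta^*)\Phi(1)+O(R^{-c})\|\Phi\|\|G\|.$$
In particular, $\|\Phi\|=O(|\Phi(1)|)$.

Take $G=A(z,\cdot)$, whose norm is $O(R^{c/2})$. By (A1) and (A5), $\Phi(G)/\|\Phi\|$ is exponentially small. Hence $A(R\zeta,\theta^*)=O(R^{-c/2})$. On the other hand,
$$A(R\zeta,\theta^*)=\sum_jR^{\beta_j(\theta_R)}(\log R)^{l_j}\bigl(b_j(0)\zeta^{\beta_j(0)}+o(1)\bigr).$$
The largest modulus of the coefficients $R^{\beta_j(\theta_R)}(\log R)^{l_j}$ is $R^{o(1)}$. Divide by it and pass to a further subsequence, independent of $\zeta$, on which the normalized coefficients converge. We obtain constants $\gamma_j$, not all zero, such that
$$\sum_j\gamma_jb_j(0)\zeta^{\beta_j(0)}=0$$
for almost every $\zeta$. This is impossible, since the $\beta_j(0)$ are distinct. $\blacksquare$

### Proof of Lemma 2

(i) Place the singular point at $\infty$, and let $q$ be the leading phase in the given direction $d$. The corresponding formal component of $g$ is $e^q$ times a finite sum of series
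$$s^{\alpha(\theta)}\sum_{n\ge0}P_{\alpha,n}(\log s,\theta)s^{-n/\nu}.$$
Here the $P_{\alpha,n}$ are polynomials in $\log s$ of bounded degree, and the $\alpha$ are distinct modulo $\mathbb Z/\nu$.

In each nonzero series, retain the first nonzero term and its highest power of $\log s$. The other phases contribute exponentially smaller terms. After shrinking, we obtain
$$g=e^q\sum_js^{\beta_j(\theta)}(\log s)^{l_j}\bigl(b_j(\theta)+o(1)\bigr)\tag{A6}$$
near direction $d$, with distinct $\beta_j$ and zero-free $b_j$. The sum has polynomial growth. Along a ray, it is not $O(|s|^{-N})$ for all $N$, because its normalized dominant terms form a nonzero trigonometric sum in $\log|s|$.

Let $q_*(\theta)s^\kappa$ be the highest term of $q$ that depends on $t$. By moving $d$ slightly and shrinking, we may assume $\operatorname{Re}(e^{i\kappa d}\partial_tq_*)\ne0$. On a segment parallel to the $t$-axis, the higher terms of $q$ contribute a factor depending only on $s$. Remove this factor and apply Lemma 1 with $z=(e^{-id}s)^\kappa$.

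(ii) Integrate the given branch once around $\partial\Delta_j$, starting at a point $s_1$, to define
$$h(z,\theta)=\int_{\partial\Delta_j}e^{zs}g(s,\theta)\,ds.$$
Every measure annihilating $g$ annihilates $h$. Integration by parts shows that $\sum_ip_i(\partial_z,\theta)[(-z)^ih]$ is $e^{s_1z}$ times a polynomial in $z$. Applying a power of $\partial_z-s_1$ shows that $h$ is D-finite.

The Borel transform of $h$ is $B(\xi)=\int_{\partial\Delta_j}g(s,\theta)(\xi-s)^{-1}ds$, for $\xi$ outside $\Delta_j$. The same integral defines a holomorphic function $B_0$ inside the disc. The function $B$ continues to the complement of the segment $[s_1,\sigma_j(\theta)]$, and equals $B_0+2\pi ig$ in the slit disc.

Thus $h(\cdot,\theta)=0$ exactly when $g(\cdot,\theta)$ extends to $\Delta_j$. Otherwise, $B$ is singular at $\sigma_j(\theta)$. Shrink the box so that the latter always holds.

By Pólya's theorem, the indicator of an entire function of exponential type is given by the support function of the convex hull of the singularities of its Borel transform (Boas, 1954, Chapter 5). Hence
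$$\limsup_{R\to\infty}R^{-1}\log|h(Re^{i\omega},\theta)|=\operatorname{Re}\bigl(\sigma_j(\theta)e^{i\omega}\bigr)$$
whenever $\operatorname{Re}((\sigma_j-s_1)e^{i\omega})>0$.

Choose such a direction that is regular for the equation of $h$. By (A6), applied to $h$, its leading phase determines these growth rates in all nearby directions. Since $\sigma_j$ depends on $t$, so does that phase. Part (i) now applies to $h$. $\blacksquare$

### Proof of Lemma 3

We follow the multisummation construction of Malgrange and Ramis (1992), keeping track of $\theta$. Call a function *$\kappa$-small* near a direction if it is $O(e^{-c|s|^\kappa})$ there for some $c>0$, locally uniformly in $\theta$. By $\infty$-small we mean zero.

Their relative Watson lemma states the following. Let $0<\kappa<\kappa'\le\infty$, and let finitely many open sectors cover a closed arc of directions of length $\pi/\kappa$. If holomorphic functions on these sectors are $\kappa$-small and have $\kappa'$-small differences on overlaps, then they are $\kappa'$-small along the arc.

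Put $\kappa_j=j/\nu$ for $1\le j\le n$, where $n/\nu$ bounds the degrees of the phases, and put $\kappa_{n+1}=\infty$. Let $I_j$ be the closed arc with center $d$ and length $\pi/\kappa_j$, on the Riemann surface of $\log s$. Excluding countably many $d$, we may assume that $d$ and all endpoints are regular.

Cut $I_1$ at finitely many regular directions, including these endpoints, into closed arcs $J_i$, each inside a sector from the Hukuhara–Turrittin theorem. Let $Y_i$ be the resulting linear map from formal solutions to true ones. Below, we reduce the radii of $U$ finitely many times.

*Construction.* Fix a formal basis solution $\hat y$ with phase $q$. Call another phase $q'$ *recessive* in a direction if the leading term of $q'-q$ has negative real part there, at the center of $U$.

We construct solutions $g_i^j$ asymptotic to $\hat y$ near $J_i\subseteq I_j$, such that $e^{-q}(g^j_i-g^j_{i+1})$ is $\kappa_j$-small near each common endpoint. By (A6), this condition means that the difference, expanded using $Y_i$, contains only recessive phases with $\deg(q'-q)\ge\kappa_j$. For $j=1$, take $g_i^1=Y_i\hat y$.

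Given $g_i^j$, put $g_i^{j+1}=g_i^j+Y_ix_i$ for $J_i\subseteq I_j$. Here $x_i$ is an unknown combination of formal basis solutions whose phases are recessive throughout $J_i$ and satisfy $\deg(q'-q)=\kappa_j$. At each interior cut point, we require all recessive components of this degree in the new difference to vanish.

This is a linear system with holomorphic coefficients, and it is square. Indeed, each such $q'$ is recessive on a subarc containing exactly one endpoint of $I_j$. That subarc contains equally many arcs $J_i$ and interior cut points.

At the center of $U$, a solution of the homogeneous system gives $\kappa_j$-small functions $e^{-q}Y_ix_i$ with $\kappa_{j+1}$-small differences. The relative Watson lemma forces $x_i=0$. The system is therefore invertible at the center, and has a holomorphic solution nearby.

At the last stage, the $g_i^{n+1}$ coincide and define one solution asymptotic to $\hat y$ on $I_n$. The solutions so obtained form a basis of $\mathrm{Sol}$. Let $\Pi^d_q$ project onto the span of those with phase $q$. This proves (i), with $\omega_0=\pi/(2\kappa_n)$.

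*Annihilation.* Let $g$ and $q$ be as in (ii), and let $\mu$ annihilate $g$. Extend the construction linearly to $\Pi_q^dg$, and put $f_i^j=\int e^{-q}g_i^j\,d\mu$. Since $q$ is independent of $\theta$,
$$f^{n+1}_i=-\int e^{-q}(g-\Pi_q^dg)\,d\mu .$$
This is $\kappa_1$-small near $d$, because $q$ is the leading phase. All the corrections are $\kappa_1$-small after division by $e^q$, so $f_i^1$ is also $\kappa_1$-small near $d$.

Each $f_i^1$ has polynomial growth. The two-constants theorem, applied to $f_i^1(R\zeta)$ on a fixed domain, spreads $\kappa_1$-smallness from a subsector to every closed subsector of its domain. Since adjacent differences are $\kappa_1$-small, all the $f_i^1$ are $\kappa_1$-small along $I_1$.

Suppose that the $f_i^j$ are $\kappa_j$-small along $I_j$. Then so are the $f_i^{j+1}$, and their differences are $\kappa_{j+1}$-small. The relative Watson lemma makes them $\kappa_{j+1}$-small. By induction, $f_i^{n+1}=0$, which proves (ii). $\blacksquare$
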